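# On the Power of Gate Control in ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang (2022) explains ResNets by gate control: a unit either lets its shortcut input through or is shut to zero by its gate. This paper determines what the simplest ResNets can do under that rule alone. In dimension $n\ge2$, width $n$ suffices for every finite data set, and the optimal number of blocks for margin $\delta$ is $\Theta(\delta^{-n}/\log(1/\delta))$. With width $w$ and $L$ blocks, the largest number of alternating points that can be separated is $\exp\Theta(\min\{L\log w,\ w\log L\})$, which is symmetric in depth and width. Up to constants, one violation of the rule per $w$ blocks is necessary and sufficient to recover the unrestricted exponent. The VC dimension is $Lw^2$ up to logarithms, against $L^2w^2$ without the rule.

## 1 Introduction

A block of a residual network (He et al., 2016) adds the output of a small subnetwork to its input and then applies a ReLU. Guided by the gates of LSTM (Hochreiter and Schmidhuber, 1997), Huang (2022) read this subnetwork as a switch. A silent gate lets a coordinate through, shifted by a bias, and an activated gate forces the coordinate to zero. The numerical output of a gate is never kept.

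That paper leaves the generality of the interpretation for future study. We make the matter quantitative: **how much of the power of a ResNet remains if all its units work in this way, and how often must the rule be broken to recover the rest?**

### 1.1 Related Work

Huang (2022) uses one simplest ResNet to cut out one convex polytope, and runs many of them in parallel for general data. The width therefore grows with the data set, and no lower bound is given. We know of no other study of this restricted class.

Lin and Jegelka (2018) and Zhou et al. (2026) prove $L^p$ universality of ResNets without extra width, and Hardt and Ma (2017) construct ResNets that memorize finite data. Their constructions keep the values computed by the residual branches, which gate control forbids.

For unrestricted ReLU networks of fixed width, the numbers of regions and of separable alternating points grow exponentially with depth (Montúfar et al., 2014; Telgarsky, 2015). Depth $O(\delta^{-n/2})$ suffices for margin $\delta$ (Yarotsky, 2018), and depth can replace width at polynomial cost (Vardi et al., 2022). Each of these statements will fail under gate control.

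The best general VC bound that applies to our networks is $O(L^2w^2\log(Lw))$ (Bartlett et al., 2019). For unrestricted networks it is sharp up to logarithms; see Kong et al. (2025, section 3.3). Bounds of order $Lw^2\log(Lw)$ are known for threshold networks (Baum and Haussler, 1989), also with skip connections from the input (Kong et al., 2025). Their layer-by-layer count does not apply here, because our states carry trainable real numbers through arbitrarily many blocks. We replace it with an argument that combines multi-task learning (Baxter, 2000) and sample compression (Moran and Yehudayoff, 2016).

### 1.2 Arrangement of this Paper

Section 2 defines gate control and gives it a normal form. Section 3 constructs solutions without widening. Section 4 finds the trade-off between depth, width and violations of the rule. Section 5 bounds the VC dimension and shows that the depth of section 3 is optimal. Section 6 collects the consequences for the interpretation of ResNets, and section 7 concludes.

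All data sets are finite. A unit is *activated* when its output is positive. We write $\sigma(t)=\max(0,t)$, take logarithms in base 2, and use $c,C$ for positive absolute constants that may change from line to line.

## 2 Model Description

**Definition 1** (Huang, 2022). A *simplest ResNet* of width $w$ with $L$ blocks maps $x=x^0\in\mathbb R^w$ to $x^L$ by

$$x_j^t=\sigma\Big(x_j^{t-1}+b_j^t+\alpha_j^t\,\sigma\big(h_j^t(x^{t-1})\big)\Big),\qquad 1\le j\le w,\quad 1\le t\le L, \tag{2.1}$$

where each $h_j^t$ is affine. The inner ReLU is the *gate* of unit $j$. The network *disentangles* a labelled data set if some affine function of $x^L$, called the *readout*, sends the categories into disjoint intervals.

**Definition 2.** On a given input, unit $j$ of block $t$ is in one of three *modes*:

- it *erases* if $x_j^t=0$;
- it *passes* if $x_j^t>0$ and its gate is not activated;
- it *writes* if $x_j^t>0$ and its gate is activated.

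The network is *gate-controlled* on a set of inputs if no unit writes on any of them.

**Example.** With writes, a simplest ResNet of width $2w$ imitates a plain ReLU network of width $w$ on bounded data, using one block per layer. One half of the units holds the current layer, and the other half holds zeros. The second half receives the next layer through its gates, while large negative biases empty the first half. Thus the losses proved below are caused by gate control and not by the architecture.

We call $z^t=-(b^1+\dots+b^t)$ the vector of *floors*, with $z^0=0$, and $u^t=x^t+z^t$ the *state*. The *record* of an input at time $t$ is the vector $\tau\in\{0,\dots,t\}^w$, where $\tau_j$ is the last block in which unit $j$ erased, or $0$ if it has not erased.

**Lemma 1.** *On an input without writes, $u^t=U_z(x,\tau)$, where*

$$U_z(x,\tau)_j=\begin{cases}x_j,&\tau_j=0,\\ z_j^{\tau_j},&\tau_j>0.\end{cases} \tag{2.2}$$

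*Moreover, unit $j$ of block $t$ passes exactly when $h_j^t(u^{t-1}-z^{t-1})\le0$ and $u_j^{t-1}-z_j^t>0$.*

*Proof.* A pass gives $u_j^t=u_j^{t-1}$ and an erasure gives $u_j^t=z_j^t$, which proves equation 2.2. If the gate is activated, the unit erases, since it does not write. Otherwise its output is $\sigma(u_j^{t-1}-z_j^t)$. ∎

The $2w$ affine functions of $u^{t-1}$ in lemma 1 are the *tests* of block $t$. The *outcome* of an affine function at a point is $1$ if its value is positive, and $0$ otherwise.

**Remark.** An erased unit still carries information, since its value can tell when it was erased. It resembles a clock of a timed automaton (Alur and Dill, 1994).

**Lemma 2.** *On a finite data set, one block can apply any one of the following instructions to each unit $j$, all simultaneously. Here $f$ is an affine function of the state and may depend on $j$.*

1. *Leave $u_j$ unchanged.*
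2. *"Erase unit $j$ where $f\ge0$, with floor $z$": replace $u_j$ by $z$ at those points. The number $z$ must be at most every current value of $u_j$.*
3. *Add $f$ to $u_j$, provided that $f\ge0$ on the data.*

*Only the third instruction causes a write.*

*Proof.* For instructions 1 and 3, choose as floor any lower bound for the current values of $u_j$. Put $b^t=z^{t-1}-z^t$, so that $x_j^{t-1}+b_j^t=u_j^{t-1}-z_j^t\ge0$.

For instruction 1, feed the gate with $-1$. For instruction 3, feed it with $f$ and take $\alpha_j^t=1$. For instruction 2, feed it with $f+\varepsilon$, where $\varepsilon>0$ is so small that the negative values of $f$ on the data remain negative. Since the data set is finite, a sufficiently negative $\alpha_j^t$ gives output zero wherever the gate is activated, as in lemma 1 of Huang (2022). ∎

To *clear* a unit is to erase it at all points, which makes it constant on the data. Units not mentioned in a construction are left unchanged. Idle blocks may always be appended.

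## 3 Solution Construction

In this section the labels are $0,\dots,k-1$.

**Lemma 3.** *Let $w\ge2$. Suppose that an affine function $f$ of the current state takes $T$ values on the data and determines the label. Then $kT+1$ further blocks without writes make the label an affine function of the state.*

*Proof.* We may assume that $f$ is not constant. After renumbering the units and changing the sign of $f$, its coefficient of $u_1$ is positive. Let its values be $v_1>\dots>v_T$, and call the points with value $v_i$ group $i$.

In a first sweep, for $i=1,\dots,T$, erase unit 1 where $f\ge v_i$, with floor $-Z-i$. For large $Z$, these floors are admissible and an erased point has $f<v_T$. Hence step $i$ catches exactly group $i$. Then clear unit 2, say to the value $z$.

Next make one sweep for each $y=1,\dots,k-1$, in this order. At its start, group $i$ has $u_1=-Z-(y-1)T-i$. Step $i$ erases unit 1 where $u_1$ is at least this value, with floor $-Z-yT-i$, and again catches exactly group $i$. If that group has label $y$, the step also erases unit 2 on the same half-space, with floor $z-y$. At the end, the label equals $z-u_2$. ∎

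**Definition 3.** A data set in $[0,1]^n$ has *margin* $\delta$ if any two points of different categories are at distance greater than $\delta$ in the maximum norm.

**Theorem 1.** *Fix $n,k\ge2$. Every $N$-point data set in $\mathbb R^n$ with at most $k$ categories is disentangled by a gate-controlled simplest ResNet of width $n$ with $kN+1$ blocks. For data in $[0,1]^n$ with margin $\delta\le k^{-2}$, a number of blocks*

$$O_{n,k}\big(\delta^{-n}/\log(1/\delta)\big) \tag{3.1}$$

*suffices, regardless of $N$.*

*Proof.* For the first claim, apply lemma 3 to a linear function that is injective on the data.

For the second, we cut the table of labels into short words, following the idea of Lupanov (1958), and store each word in a floor. Put

$$m=\lceil1/\delta\rceil,\qquad \ell=\lfloor\tfrac12\log_k m\rfloor,\qquad q=k^\ell\le\sqrt m.$$

*Quantization.* For $i=m-1,\dots,0$, erase every unit $j$ where $u_j\ge i/m$, with floor $i-m$. Erased coordinates are negative and are not caught again. Afterwards $p_j=u_j+m$ belongs to $\{0,\dots,m-1\}$, and the input satisfies $p_j/m\le x_j\le(p_j+1)/m$. By the margin condition, the affine function

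$$\lambda(u)=\sum_{j=1}^n m^{j-1}(u_j+m)$$

determines the label. Its values lie in $\{0,\dots,m^n-1\}$. Give label $0$ to every integer that is not a value. Let $v_a\in\{0,\dots,q-1\}$ have as its base-$k$ digits the labels of $a\ell,\dots,a\ell+\ell-1$.

*Storing the words.* For $a=\lceil m^n/\ell\rceil-1,\dots,0$, erase unit 2 where $\lambda\ge a\ell$, with floor $-Z+qa\ell+v_a$. These floors decrease. For large $Z$, they are admissible and an erased point has $\lambda<0$, so each point is caught once.

*Reading the words.* Consider a point whose value of $\lambda$ after quantization was $a\ell+i=rm+p_1$, where $0\le i<\ell$ and $0\le r<m^{n-1}$. It now satisfies

$$u_2+Z-q(u_1+m)=q(rm-i)+v_a. \tag{3.2}$$

The remainder of this integer modulo $q$ is $v_a$, and its quotient is congruent to $-i$ modulo $m$. Thus the left side of equation 3.2 determines the label. It takes at most $m^{n-1}\ell q$ values, and lemma 3 finishes the construction.

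The total number of blocks is at most $m+\lceil m^n/\ell\rceil+k\ell m^{n-1/2}+1$. ∎

**Remark.** The condition $n\ge2$ is necessary. At width one, a block without writes erases the union of an initial and a final segment of the data. Given four alternating points, it either merges two categories or erases at most one endpoint. In the latter case the four points still alternate.

## 4 Depth, Width and Writes

Following Telgarsky (2015), we measure expressivity by alternating labels.

**Definition 4.** Let $A_s(w,L)$ be the largest $N$ such that some $N$ collinear points of $\mathbb R^w$, labelled alternately, are disentangled by a simplest ResNet of width $w$ with $L$ blocks that makes fewer than $s$ writes on each point. Gate control is the case $s=1$.

A digit can be extracted slowly into one unit or quickly into many.

**Lemma 4.** *Let $f$ be an affine function of the state with $0\le f<m$ on the data. Each of the following can be done without writes and without changing other units.*

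*(a) Given a unit $j$ not involved in $f$, $m$ blocks produce $u_j=\mathrm{const}-\lfloor f\rfloor$.*

*(b) Given $m-1$ cleared units not involved in $f$, one block makes their sum equal to $\mathrm{const}-\lfloor f\rfloor$.*

*Proof.* For (a), let $z$ be a lower bound for $u_j$. For $i=0,\dots,m-1$, erase unit $j$ where $f\ge i$, with floor $z-i$. For (b), erase the $i$th unit where $f\ge i$, with a floor one below its constant value. ∎

Our alternating data will be the points $(\xi,0,\dots,0)$ for integers $0\le\xi<2m^H$, labelled by parity. A *remainder of level $i$* is an affine function $r$ of the state that equals $\xi\bmod 2m^i$ on the data. Initially $u_1$ is a remainder of level $H$. Either part of lemma 4, applied to $f=r/(2m^{i-1})$, yields the remainder

$$r-2m^{i-1}\lfloor f\rfloor \tag{4.1}$$

of level $i-1$. A remainder of level $0$ is the label.

**Proposition 1.** *For $w\ge2$,*

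$$2\Big\lfloor\frac{L}{w+4}\Big\rfloor^w\le A_1(w,L)\le 2w(L+1)^w+1. \tag{4.2}$$

*In particular, $A_1(w,L)=\Theta(L^w)$ at fixed width.*

*Proof.* Take $m=\lfloor L/(w+4)\rfloor$, which we may assume positive, and $H=w$. Apply lemma 4(a) with units $2,\dots,w$ in turn. The resulting remainder has level 1, so it takes $2m$ values and determines the label. With lemma 3, the total is $(w-1)m+4m+1\le L$ blocks.

For the upper bound, consider two neighbouring points. Let $t\le L$ be the largest time such that their modes agree in blocks $1,\dots,t$. They have the same record $\tau$ at time $t$. This record has a zero entry, since otherwise their states would coincide.

Some test of block $t+1$, or the readout if $t=L$, has different outcomes on the two points. Its composition with $U_z(\cdot,\tau)$ is affine along the line, and so distinguishes at most one neighbouring pair. There are $(t+1)^w-t^w$ records with a zero entry at time $t$. Therefore

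$$N-1\le2w\sum_{t=0}^L\big((t+1)^w-t^w\big)=2w(L+1)^w.\qquad∎$$

**Theorem 2.** *Let $w\ge16$, $1\le s\le L/6$ and $B=L/s$. Then, with absolute constants,*

$$\log A_s(w,L)=\Theta\big(s\min\{B\log w,\ w\log B\}\big). \tag{4.3}$$

*Proof. Upper bounds.* The modes of a block are determined by the outcomes of the $3w$ affine functions

$$h_j,\qquad x_j+b_j,\qquad x_j+b_j+\alpha_jh_j \tag{4.4}$$

of its input. A block therefore multiplies the number of affine pieces along a line by at most $3w+1$. Separating $N$ alternating points takes at least $N-1$ pieces, so with any number of writes

$$N-1\le(3w+1)^L. \tag{4.5}$$

For the other bound, fix an input with fewer than $s$ writes and a time $t\le L$. Cut the blocks $1,\dots,t$ into $s$ consecutive intervals of lengths $l_1,\dots,l_s\ge0$, so that writes occur only in the last block of an interval. For every nonempty interval and every unit, note two things: its mode in the last block, and the last earlier block of the interval in which it erased, if there is one. This gives at most $(3l_i+1)^w$ possibilities for interval $i$.

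These notes determine an affine map $\Phi$ with $x^t=\Phi(x)$. Indeed, the erasure times give the state before the last block of each interval, as in lemma 1, and the modes make that block affine. By the inequality of arithmetic and geometric means, the number of possible pairs $(t,\Phi)$ is at most

$$\binom{L+s}{s}(3B+1)^{ws}\le(3B+3)^{(w+1)s}.$$

As in proposition 1, two neighbouring points share a pair $(t,\Phi)$ and are distinguished by the composition of $\Phi$ with the readout or with one of the functions 4.4. Hence $N-1\le3w(3B+3)^{(w+1)s}$, and $\log N\le Csw\log B$.

*Lower bound.* We use $s$ stages. A stage starts with a remainder involving a single unit, lowers its level by $E$, and leaves one unit unused. Between stages, one block clears the unused unit and another adds the remainder to it. The remainder can then be read from that unit alone, and all other units are free again. There are at most $s-1$ writes per point. If a stage and these two blocks fit into $B$ blocks, we may take $H=sE$ and obtain

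$$\log A_s(w,L)\ge sE\log m. \tag{4.6}$$

Suppose first that $B>w^2$. Take $E=w-2$ and $m=\lfloor B/w\rfloor\ge B^{1/3}$, and apply lemma 4(a) $E$ times. Since $Em+2\le B$, equation 4.6 gives the lower bound $csw\log B$.

Suppose now that $B\le w^2$. Take

$$m=\lfloor\sqrt w/2\rfloor\ge w^{1/6},\qquad E=\min\{\lfloor w/2\rfloor,\ \lfloor B/3\rfloor-1\}\ge\tfrac19\min\{w,B\}.$$

Reserve $m^2$ scratch units and $E$ storage units, which is possible because $m^2+E+2\le w$. A round has three steps.

1. One block clears the scratch units.
2. Then $m$ successive applications of lemma 4(b) extract $m$ digits into separate groups of scratch units.
3. Finally, $m$ simultaneous applications of lemma 4(a) copy these digits into $m$ new storage units.

After a round, the remainder can be expressed without the scratch units. A round lowers the level by $m$ and takes $2m+1\le3m$ blocks. If fewer than $m$ digits remain to be extracted in the stage, use a shorter last round and omit step 3. The stage takes at most $3E+1\le B-2$ blocks.

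Equation 4.6 gives the lower bound $cs\min\{w,B\}\log w$. This suffices, because $\log w\ge\frac12\log B$. ∎

The exponent $w$ of proposition 1 has an exact counterpart for inputs of higher dimension. The *activation pattern* of an input is the set of gates and units that it activates.

**Theorem 3.** *Fix $1\le n\le w$. Among simplest ResNets of width $w$ with $L$ blocks, the largest number of activation patterns of inputs in $\mathbb R^n\times\{0\}$ without writes is*

$$\Theta\big(L^{\,nw-n(n-1)/2}\big). \tag{4.7}$$

*For $w=n$, the exponent is $n(n+1)/2$.*

*Proof.* At the cost of a factor $n!$, we may count only inputs for which the input units are first erased in the order $n,n-1,\dots,1$. Ties are allowed, and a unit that never erases is given time infinity. At every time, the input units not yet erased are then $1,\dots,r$ for some $r$.

Let $\mathcal T_r$ consist of all tests composed with the maps $U_z(\cdot,\tau)$ for records of this kind. It has at most $2w(L+1)^{w-r+1}$ members, each an affine function of $x_1,\dots,x_r$. The members of $\mathcal T_0$ are constant. By lemma 1, the outcomes of $\mathcal T=\mathcal T_1\cup\dots\cup\mathcal T_n$ determine the activation pattern.

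Pajor's lemma (Pajor, 1985) says that a set of binary vectors has no more elements than there are sets of coordinates on which it realizes all patterns. Affine functions that realize all outcome patterns have linearly independent gradients. List such a subfamily of $\mathcal T$ by increasing $r$. By independence, its $i$th member belongs to some $\mathcal T_r$ with $r\ge i$. The number of these subfamilies is therefore at most

$$\prod_{i=1}^n\big(1+2nw(L+1)^{w-i+1}\big),$$

which has the order 4.7.

For the lower bound, let $m=\lfloor L/(nw)\rfloor$ and take all integer inputs with $0\le x_i<m^{w-i+1}$. Treat the coordinates in the order $i=n,\dots,1$. Lemma 4(a) extracts the $w-i$ leading base-$m$ digits of $x_i$ into units $i+1,\dots,w$. The last digit is then an affine function of the state with coefficient 1 on $u_i$. Apply the first sweep of lemma 3 to this function and to unit $i$. The construction takes at most $nwm$ blocks. The gate activations reveal every digit, so all these inputs have different patterns. ∎

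## 5 Capacity

**Definition 5.** The VC dimension $V(w,L)$ is the largest size of a set $D\subset\mathbb R^w$ on which every labelling by two categories is disentangled by some simplest ResNet of width $w$ with $L$ blocks that is gate-controlled on $D$.

We use two known results.

**(W)** For $S\ge v$, any $S$ polynomials of degree at most 2 in $v$ real variables have at most $(CS/v)^v$ vectors of outcomes (Warren, 1968; Anthony and Bartlett, 1999, theorem 8.3). In particular, they realize all $2^S$ vectors only if $S\le Cv$.

**(P)** Every class $\mathcal H$ of binary functions of VC dimension at most $d$ has a deterministic prediction rule with the following property (Haussler et al., 1994). Label any finite list of points by a member of $\mathcal H$, and let the rule predict the label of each entry from all the other labelled entries. Then at most $d$ of the predictions are wrong.

Fix $L\ge2$ and a set $D$ of $N\ge2$ points. For a network that is gate-controlled on $D$, list its tests in the order of the blocks, followed by the readout. They are affine functions $f_1,\dots,f_G$ of the state, where $G=2Lw+1$. The *transcript* is the array of their outcomes as the points of $D$ go through the network. We shall count transcripts.

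A *name* is an element of $\Omega=D\times\{0,\dots,L\}^w$, a set of size $M=N(L+1)^w$. Let $\omega_g(x)$ be the name formed by $x$ and the record that it has when $f_g$ is applied. Lemma 1 gives two facts.

- The entry $(g,x)$ of the transcript is the outcome of $f_g(U_z(\omega_g(x)))$.
- The name $\omega_g(x)$ can be computed from $x$ and the earlier entries of the transcript.

For a fixed name $\omega$, the expression $f_g(U_z(\omega))$ is a polynomial of degree at most 2 in the floors and the coefficients of $f_g$.

**Proposition 2.** *The logarithm of the number of transcripts is at most $CLw^2(\log N+w\log L)$.*

*Proof.* By the two facts, the outcomes of the $GM$ polynomials $f_g(U_z(\omega))$ determine the transcript. They have $v=Lw+G(w+1)\le CLw^2$ variables. Since $G\le v$, result (W) bounds the number of outcome vectors by $(CM)^v$. This bound is trivial if $GM<v$. ∎

Proposition 2 pays about $w\log L$ bits, the length of a name, for each of about $Lw^2$ parameters. But only the $Lw$ floors are shared between tests. We will describe a transcript in such a way that names are needed only for learning this shared part.

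Let $\mathcal H$ be the class of all functions on $\{1,\dots,L\}\times\Omega$ of the form

$$(i,\omega)\longmapsto\text{outcome of }\varphi_i(U_z(\omega)), \tag{5.1}$$

where the floors $z$ and the affine functions $\varphi_1,\dots,\varphi_L$ are arbitrary. It has at most $3Lw$ parameters, so its VC dimension is at most $d=\lceil CLw\rceil$ by (W). Fix a prediction rule for $\mathcal H$ as in (P), and put $K=\lceil4d/L\rceil=O(w)$. Neither choice depends on the network.

**Definition 6.** A *message* consists of

- a *key*: an index $i\le L$ and, for each other index $i'\le L$, a list of $K$ labelled names;
- *hints*: for each $g\le G$, a list of $K-1$ labelled points of $D$.

Its *prediction for $(g,x)$* is obtained by applying the rule to the point $(i,\omega_g(x))$. The labelled entries given to the rule are the pairs $(i',\omega)$ from the key, and the pairs $(i,\omega_g(x'))$ for the hints $x'$ of $g$.

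**Lemma 5.** *Fix a network that is gate-controlled on $D$. For every probability distribution $\mu$ on the pairs $(g,x)$, some message predicts the transcript with $\mu$-probability of error at most $1/4$.*

*Proof.* Draw $L$ independent rows. For row $i$, draw $g_i$ from the first marginal of $\mu$, and then draw $x_{i1},\dots,x_{iK}$ independently from $\mu(\cdot\mid g_i)$. Label the point $(i,\omega_{g_i}(x_{ij}))$ by the transcript entry $(g_i,x_{ij})$.

These $LK$ labels come from one member of $\mathcal H$, namely the one with the true floors and $\varphi_i=f_{g_i}$. By (P), there is a position $(i,j)$ whose label is wrongly predicted from the others with probability at most $d/(LK)\le1/4$.

The other rows are independent of row $i$, so we can fix them without increasing this probability. They form the key. Given $g_i=g$, the other $K-1$ points of row $i$ are independent of $x_{ij}$. We can therefore fix them too, separately for each $g$, without increasing the error. They form the hints; for $g$ of probability zero, any hints will do. The remaining random pair $(g_i,x_{ij})$ has distribution $\mu$. ∎

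**Proposition 3.** *The logarithm of the number of transcripts is at most $CLw^2\log^2(LwN)$.*

*Proof.* Fix a network. There are finitely many messages. By lemma 5 and the minimax theorem, some distribution on messages predicts each single entry correctly with probability at least $3/4$.

Draw $Q=\lceil8\ln(GN)\rceil+1$ messages independently from it. By Hoeffding's inequality, a given entry lacks a correct strict majority with probability at most $e^{-Q/8}<1/(GN)$. Hence some list of $Q$ messages has a correct majority at every entry. This step follows Moran and Yehudayoff (2016).

The list determines the transcript without any knowledge of the network. Suppose that the entries for $f_1,\dots,f_{g-1}$ have been recovered. They give $\omega_g(x)$ for every $x\in D$, including the hints of $g$. All $Q$ predictions for $(g,x)$ can then be computed, and their majority is the next entry.

The number of messages is at most $L(2M)^{LK}(2N)^{GK}$. Its logarithm is at most

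$$CLw(\log N+w\log L)+CLw^2\log N\le CLw^2\log(LN).$$

Multiplying by $Q$ proves the claim. ∎

**Theorem 4.** *For all $w\ge1$ and $L\ge2$,*

$$V(w,L)\le CLw^2\min\{w\log L,\ \log^2(Lw)\}. \tag{5.2}$$

*For $w\ge4$ and $L\ge C$, we also have $V(w,L)\ge cLw^2\log L$.*

*Proof.* If all labellings of $D$ are realized, there are at least $2^N$ transcripts. Solving the inequalities of propositions 2 and 3 for $N$ gives equation 5.2.

For the lower bound we group points by their words of labels, as in the constructions for threshold networks of Sakurai (1993) and Maass (1994). Put

$$a=\lfloor w/4\rfloor,\qquad J=\lfloor L/4\rfloor,\qquad \ell=\lfloor\tfrac12\log L\rfloor,\qquad q=2^\ell.$$

Take the $a^2J\ell$ points

$$(\gamma,\gamma^2,\dots,\gamma^{2a},\,i,\,0,\dots,0),\qquad 1\le\gamma\le a^2J,\quad 0\le i<\ell,$$

with $\gamma$ and $i$ integers. At least $a$ coordinates are zero on all points. Call $a$ of them *registers*, and assign $aJ$ of the groups $\gamma$ to each register. Given a labelling, let $v_\gamma\in\{0,\dots,q-1\}$ have the labels of group $\gamma$ as its binary digits.

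For any set $\Gamma$ of at most $a$ groups, $-\prod_{\beta\in\Gamma}(\gamma-\beta)^2$ is an affine function of the state that is nonnegative exactly on those groups. Each register treats its groups in order of increasing word. In one block, it is erased on up to $a$ groups with a common word $v$, with floor $-v$. With at most one incomplete batch per word, this takes at most $J+q$ blocks, and all registers work simultaneously.

Now $qi$ minus the sum of the registers equals $qi+v_\gamma$. This affine function takes at most $q\ell$ values and determines the label. By lemma 3, a total of $J+q+2q\ell+1$ blocks suffices, and this is at most $L$ for large $L$. ∎

**Theorem 5.** *Fix $n,k\ge2$. The least number of blocks with which gate-controlled simplest ResNets of width $n$ disentangle all data sets in $[0,1]^n$ with at most $k$ categories and margin $\delta$ is $\Theta(\delta^{-n}/\log(1/\delta))$ as $\delta\to0$. No larger fixed width improves this order.*

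*Proof.* The upper bound is theorem 1. A grid of spacing $2\delta$ has at least $(2\delta)^{-n}$ points in the cube, and all its labellings have margin $\delta$. Pad these points with zeros if $w>n$. Equation 5.2 gives $(2\delta)^{-n}\le Cw^3L\log L$, which is the lower bound. ∎

## 6 General Interpretation

In Huang (2022), the biases serve to keep the transmitted data positive. They also supply the memory on which the power $L^w$ depends.

**Corollary 1** (Effect of biases). *If $b^t=0$ for all $t\ge2$, a gate-controlled simplest ResNet disentangles at most $2^{w+1}w(L+1)+1$ alternating collinear points.*

*Proof.* The floors $z^1,\dots,z^L$ coincide, so there are at most $2^w$ maps $U_z(\cdot,\tau)$. Use this count in the proof of proposition 1. ∎

**Corollary 2** (Effect of width). *Under gate control, depth cannot replace width at polynomial cost. For $w\ge2$, width $w$ and $2w+8$ blocks disentangle $2^{w+1}$ alternating points on a coordinate axis, whereas width $v$ needs at least $2^{w/v-1}-1$ blocks for that many points.*

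*Proof.* Apply both sides of equation 4.2, and use $(2v)^{1/v}\le2$. ∎

By equation 4.5, no simplest ResNet has $\log N$ of larger order than $L\log w$. Theorem 2 shows that gate control attains this order when $w\ge16$ and $6\le L\le w$. The last corollary says what deeper networks need.

**Corollary 3** (Frequency of writes). *Let $L\ge w\ge16$. Fewer than $L/w$ writes per point suffice to attain $\log N\ge cL\log w$. Conversely, for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\log A_s(w,L)\ge\varepsilon L\log w$ implies $s\ge c_\varepsilon L/w$.*

*Proof.* For the first claim, take $s=\lfloor L/w\rfloor$ in theorem 2. For the second, we may assume that $\beta=L/(sw)\ge1$. Theorem 2 gives $\varepsilon\beta\log w\le C\log(\beta w)$. Hence $\varepsilon\beta\le C(1+\log\beta)$, which bounds $\beta$ in terms of $\varepsilon$. ∎

**Remark.** The network has $Lw$ units. To reach the unrestricted order of $\log N$, about one unit in $w^2$ has to depart from gate control on a given input.

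## 7 Summary

Gate control classifies every finite data set in dimension at least two without parallel modules. It does not account for the efficiency of very deep networks. At fixed width, its expressivity is polynomial in depth, with the exact exponents of proposition 1 and theorem 3, and margin $\delta$ costs nearly the square of the depth that suffices for unrestricted networks.

The order of the VC dimension is determined exactly at fixed width. When the width also grows, our bounds differ by logarithmic factors, and we do not know whether $O(Lw^2\log(Lw))$ always holds. All results concern the existence of solutions. How often trained ResNets write is a separate question, which definition 2 makes measurable.
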